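# Partitioning the Kernels of a Separated Mixture: A Short Proof by Majority Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a mixture of two separated densities is approximated by many kernels of small variance. Tsedaka's partition theorem says that the kernels can be divided into two groups, one approximating each density. We prove this theorem with two displayed inequalities and no auxiliary lemmas. Under the same hypotheses, the term $\sqrt{2\sigma}/d$ in the error improves to $\min\{1,2\sigma/d^2\}$, where $\sigma$ bounds the variances and $d$ is the separation.

The first inequality also gives the companion result, a lower bound on the Hellinger distance between kernels in different groups. The published form of that bound omits a factor of two and is false in general. We prove a corrected form, and determine exactly for which $\sigma/d^2$ the published form holds for our partition.

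# Chapter 1. Introduction

When does a good model of a whole population contain a good model of each of its classes? If it does, how can we tell which parts of the model belong together? Both questions arise when one fits a large mixture of narrow kernels to unlabeled data and then clusters the kernels.

## 1.1 Clustering the Components of a Mixture

Tsedaka [6] studied these questions to justify the Gaussian Mixture Based Clustering algorithm. The main result there, Theorem 2.8, provides the partition. Its proof writes the variance as a double integral, and uses this to bound the product of the masses that a kernel gives to the two class regions. It then takes a square root, passes from masses to inner products, and expands the squared error. Theorem 2.10 of [6] addresses the second question through the Hellinger distance. We know of no other proof of either theorem.

Aragam, Dan, Xing and Ravikumar [1] later used clusters of overfitted components to establish identifiability of nonparametric mixtures. There the existence of a good assignment is part of a regularity assumption. Aragam and Yang [2] construct consistent estimators by grouping the atoms of a fitted Gaussian mixture. Both work under hypotheses different from those of [6].

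## 1.2 Our Approach

We assign each kernel to the class region on which it has more mass. The mean of a kernel cannot be close to both regions, so its variance bounds the smaller mass directly. In Chapter 2 we draw two conclusions:

1. The two groups approximate the two classes, with an error bound at least as strong as that of [6] for all values of the parameters.
2. Kernels in different groups obey a lower bound on their Hellinger distance.

The tools are classical. Inequality (2.1) is Chebyshev's argument applied to two sets, and the tradeoff it expresses is the one measured by Gromov's separation distance [5, §2.4]. Using Cauchy–Schwarz to relate moments to the Hellinger distance is also standard; see [3], and see [4] for the sharp bound in terms of means and variances on the line. From [6] we keep the expansion of the squared error and the treatment of the densities outside the class regions. All these steps are carried out below, and no result of the cited works is assumed.

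# Chapter 2. Theoretical Analysis

As in [6], let $f,g,h_1,\dots,h_M$ be probability densities on $\mathbb R^n$, and let

$$F=\alpha_1f+\alpha_2g,\qquad H=\sum_{i=1}^M\beta_ih_i,$$

where the weights of each mixture are nonnegative and sum to one. Put $K=\max\{\|f\|_\infty,\|g\|_\infty\}$. For a nonnegative function $w$, write $w(S)=\int_Sw$.

**Definition 2.1.** The variance of a density $h$ with mean $\mu$ is the sum of its coordinate variances, $V_\Sigma(h)=\int\|x-\mu\|^2h(x)\,dx$.

**Definition 2.2.** For $\epsilon,d>0$, the densities $f,g$ are *$(\epsilon,d)$ separated* if there are nonempty measurable sets $A,B$ at distance at least $d$ such that $f\mathbf 1_{A^c}$ and $g\mathbf 1_{B^c}$ have $L^\infty$ and $L^1$ norms less than $\epsilon$.

Given such sets, the *majority partition* puts $i$ in $I_f$ if $h_i(A)\ge h_i(B)$, and in $I_g$ otherwise. We write

$$H_f=\sum_{i\in I_f}\beta_ih_i,\qquad H_g=\sum_{i\in I_g}\beta_ih_i.$$

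The *error* of a partition is the sum of its two squared $L^2$ errors, which is the quantity bounded in [6].

**Theorem 2.3.** *Suppose that $f,g$ are $(\epsilon,d)$ separated, $V_\Sigma(h_i)\le\sigma$ for all $i$, and $\|F-H\|_2^2<\delta$. Let $\eta=\min\{1,2\sigma/d^2\}$. If $K<\infty$, the majority partition satisfies*

$$\|\alpha_1f-H_f\|_2^2+\|\alpha_2g-H_g\|_2^2<\delta+2(K\eta+\epsilon).$$

*Proof.* Let $m_i=\min\{h_i(A),h_i(B)\}$, and let $a,b$ be the distances from the mean of $h_i$ to $A$ and $B$. The triangle inequality gives $a+b\ge d$. Restricting the variance integral to the disjoint sets $A$ and $B$, we get

$$\sigma\ \ge\ a^2h_i(A)+b^2h_i(B)\ \ge\ (a^2+b^2)\,m_i\ \ge\ \tfrac12d^2m_i. \tag{2.1}$$

Hence $m_i\le\eta$.

Put $u=\alpha_1f-H_f$ and $v=\alpha_2g-H_g$. Almost everywhere $f\le K\mathbf 1_A+\epsilon$ and $g\le K\mathbf 1_B+\epsilon$. Dropping the two nonpositive terms of $-uv$ therefore gives

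$$-uv\ \le\ fH_g+gH_f\ \le\ K(\mathbf 1_AH_g+\mathbf 1_BH_f)+\epsilon H. \tag{2.2}$$

By the choice of partition, the right side has integral $K\sum_i\beta_im_i+\epsilon\le K\eta+\epsilon$. Now integrate $u^2+v^2=(F-H)^2-2uv$. □

**Corollary 2.4** (Theorem 2.8 of [6]). *Under the same hypotheses, some partition has error less than*

$$\delta+2\left[\frac{\sqrt{2\sigma}\,K}{d}+\epsilon\right].$$

*Proof.* We have $\min\{1,x\}\le\sqrt x$ for $x\ge0$. □

The bound is vacuous when $K=\infty$, so this proves the main theorem in full.

We turn to the second question. The sets $A,B$ are usually unknown, so one wants a test, applied to the kernels themselves, which certifies that two of them belong to the same group. Inequality (2.1) provides one.

**Theorem 2.5.** *Suppose that $f,g$ are $(\epsilon,d)$ separated, all kernels have variance at most $\sigma$, and $\|F-H\|_1<\delta$. If $i\in I_f$ and $j\in I_g$ in the majority partition, and $\beta_i\beta_j>0$, then*

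$$\|\sqrt{h_i}-\sqrt{h_j}\|_2^2\ \ge\ 2-\frac{4\sqrt\sigma}{d}-\frac{\epsilon+\delta}{\sqrt{\beta_i\beta_j}}.$$

*Proof.* Let $w=\sqrt{h_ih_j}$, so that the left side equals $2-2\int w$. We have $h_i(A)\ge h_i(B)$ and $h_j(B)\ge h_j(A)$. These conditions are symmetric under exchanging $(i,A)$ with $(j,B)$, so we may assume $w(A)\le w(B)$.

As in (2.1), there are $a,b\ge0$ with $a+b\ge d$ and $a^2h_i(A)+b^2h_i(B)\le\sigma$. If $a>b$, exchanging these two numbers preserves both inequalities, because $h_i(A)\ge h_i(B)$. So we may take $a\le b$. Then

$$\frac d2\,w(A\cup B)\ \le\ a\,w(A)+b\,w(B)\ =\ \int(a\mathbf 1_A+b\mathbf 1_B)\sqrt{h_i}\cdot\sqrt{h_j}\ \le\ \sqrt\sigma. \tag{2.3}$$

The first step uses $a+b\ge d$ and $(b-a)(w(B)-w(A))\ge0$. The last is Cauchy–Schwarz.

Let $D=(A\cup B)^c$. Since $2\sqrt{\beta_i\beta_j}\,w\le\beta_ih_i+\beta_jh_j\le H$, we have

$$2\sqrt{\beta_i\beta_j}\,w(D)\ \le\ H(D)\ \le\ F(D)+\|F-H\|_1\ \le\ \epsilon+\delta. \tag{2.4}$$

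Substitute (2.3) and (2.4) into $2-2w(A\cup B)-2w(D)$. □

To compare this with [6], put $\tau=\sqrt{2\sigma}/d$. Call a partition *admissible* if $h_i(B)\le\tau$ for all $i\in I_f$ and $h_j(A)\le\tau$ for all $j\in I_g$. The partitions constructed in [6] are admissible, and so is the majority partition. Theorem 2.10 of [6] asserts that

$$\|\sqrt{h_i}-\sqrt{h_j}\|_2^2\ \ge\ 2-\left[2\sqrt\tau+\frac{\epsilon+\delta}{\sqrt{\beta_i\beta_j}}\right]. \tag{2.5}$$

The argument given there bounds $\int w$ by the bracket, so it establishes (2.5) only with the bracket doubled.

**Corollary 2.6.** *Let $f,g$ and the kernels be as in Theorem 2.5, and consider kernels of positive weight with $i\in I_f$, $j\in I_g$.*

1. *For the majority partition, (2.5) holds if $\sigma/d^2\le1/8$ or $\sigma/d^2\ge1/2$.*
2. *For every admissible partition and every $\sigma$, (2.5) holds with $4\sqrt\tau$ in place of $2\sqrt\tau$.*

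*Proof.* If $\sigma/d^2\le1/8$, then $4\sqrt\sigma/d\le2\sqrt\tau$, and Theorem 2.5 applies. If $\sigma/d^2\ge1/2$, the right side of (2.5) is negative.

For part 2, Cauchy–Schwarz gives $w(A)\le\sqrt{h_j(A)}\le\sqrt\tau$ and $w(B)\le\sqrt{h_i(B)}\le\sqrt\tau$, as in [6]. Combine these with (2.4), which holds for any two distinct indices. □

Part 2 implies the bound with the doubled bracket. The next chapter shows that neither restriction in part 1 can be dropped.

# Chapter 3. Sharpness of the Bounds

## 3.1 Examples

Take $n=d=1$, and let $f,g$ be uniform on $A=[-r,0]$ and $B=[1,1+r]$. They are $(\epsilon,1)$ separated for every $\epsilon>0$, and $K=1/r$. Each kernel below has mass $t$ within $2r$ of one of the points $0,1$, and mass $1-t$ within $2r$ of the other. Its variance therefore tends to $t(1-t)$ as $r\to0$.

**Example 3.1 (the order of the error).** Let $0<t=\sigma<1/2$, and let all weights equal $1/2$. Choose $S\subset A\cup B$ with length $(1-t)r$ in $A$ and length $tr$ in $B$. Let $h_1$ be uniform on $S$, and $h_2$ uniform on $(A\cup B)\setminus S$.

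Then $H=F$, and both variances are below $\sigma$ for small $r$. The four possible partitions have errors $Kt$, $K(1-t)$, $K/2$ and $K/2$, each at least $K\sigma$. Since $\epsilon$ and $\delta$ can be arbitrarily small, the term $4K\sigma/d^2$ in Theorem 2.3 is optimal up to a factor of at most four.

**Example 3.2 (the range of the variance).** Let $0<t<1/2$, let all weights equal $1/2$, and set

$$h_1=(1-t)f+tg,\qquad h_2=tf+(1-t)g.$$

Again $H=F$. The majority partition separates the two kernels, and

$$\|\sqrt{h_1}-\sqrt{h_2}\|_2^2=2-4\sqrt{t(1-t)}.$$

Letting $r,\epsilon,\delta\to0$ shows that the constant $4$ in Theorem 2.5 is optimal.

If $1/8<\sigma<1/2$, we can choose $t$ with $\sqrt{2\sigma}/4<t(1-t)<\min\{\sigma,1/4\}$. Then (2.5) fails for small $r,\epsilon,\delta$.

For a numerical instance, take $t=1/5$, $\sigma=1/6$ and $r=\epsilon=\delta=1/100$. Both variances equal $t(1-t)(1+r)^2+r^2/12<0.164$. The left side of (2.5) is $0.4$, and the right side exceeds $0.44$. Here the majority partition is the only admissible one, since $4/5>\tau$.

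**Example 3.3 (the choice of partition).** Let $0<\sigma<1/2$ and $0<t<\min\{\sigma,1-\tau\}$. With $k$ uniform on $[-2r,-r)$, set

$$F=h_1=(1-t)f+tg,\qquad h_2=\tau f+tg+(1-\tau-t)k.$$

Fix $r$ so small that both variances are below $\sigma$. Assigning $h_1$ to $f$ and $h_2$ to $g$ is admissible, and

$$\int\sqrt{h_1h_2}=t+\sqrt{(1-t)\tau}\ \ge\ t+(1-t)\sqrt\tau\ >\ \sqrt\tau.$$

Since $F-H=\beta_2(h_1-h_2)$, we may take $\epsilon=\delta=O(\beta_2)$ while keeping both $\|F-H\|_1$ and $\|F-H\|_2$ below $\delta$. The last term of (2.5) tends to zero with $\beta_2$, so (2.5) fails for small $\beta_2$.

## 3.2 Discussion

The proof of the partition theorem in [6] rests on four preliminary statements: Lemmas 2.2 and 2.5, Theorem 2.6 and Corollary 2.7. In our proof, the single line (2.1) replaces the double-integral identity for the variance, the bound on the product of the masses, and the dichotomy drawn from it. The passage to inner products and the expansion of the error become the single pointwise inequality (2.2).

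The shorter route also explains the better bound. A bound on the product $h(A)h(B)$ allows both masses to be of order $\sqrt\sigma/d$. For small $\sigma/d^2$ this cannot happen, because one of the sets lies at distance at least $d/2$ from the mean. Measuring distances from the mean retains this information.

# Chapter 4. Summary

The partition theorem of [6] follows from assigning each kernel by majority and applying Chebyshev's argument at its mean. This gives the optimal order $\sigma/d^2$ for the variance term of the error. The same inequality gives a Hellinger separation bound with an optimal constant, which implies the published bound for the majority partition on exactly the range of $\sigma/d^2$ where that bound is true.
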